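\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.15in]{geometry}

\let\epsilon\varepsilon
\let\phi\varphi
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\NN}{\mathcal N}
\newcommand{\PP}{\mathcal P}
\newcommand{\fam}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\title{Consistent estimation of the central subspace\\ without assumptions on the regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sufficient dimension reduction is studied in a setting where the conditional law of the response is arbitrary. It is shown that the central subspace can be estimated consistently, provided that its dimension is given and that the predictor has a density. The estimator minimizes a leave-one-out nearest-neighbour error over projections, and needs no smoothness, moment or linearity condition. Neither proviso can be removed. The prior information about the subspace that makes consistent estimation possible is characterized exactly; knowing that the dimension is one of two positive numbers is not enough. When the dimension is known, estimation becomes impossible if one coordinate of the predictor is binary, or if the masses of small balls may exceed their volumes by any unbounded factor.
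\end{abstract}

\section{Introduction}
Sufficient dimension reduction is a standard formalization of supervised linear feature learning, which includes the single-index and multi-index models. One observes independent copies of a pair $(X,Y)$, where $X\in\R^p$ is the predictor and $Y$ is the response. A linear subspace is \emph{sufficient} if the projection of $X$ onto it carries all the information that $X$ has about $Y$. The smallest sufficient subspace is called the \emph{central subspace}, and the task is to recover it from the sample.

It has been known since \citet{stone} that consistent \emph{prediction} requires no regularity of the underlying distribution. We ask the corresponding question about the central subspace. The available consistency theorems restrict either the shape of the law of $X$ or the regularity of the regression. To our knowledge, it has remained open whether such restrictions are inherent in the problem.

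There is an immediate obstacle. Sufficiency of a given subspace is a statement of conditional independence, and \citet{sutherland} has shown that conditional independence has no consistent test, even for bounded densities. Thus one cannot look for the smallest subspace that passes a test. If the dimension $d$ of the central subspace is supplied, however, it is enough to compare the subspaces of dimension $d$ with each other. This number is often fixed by the application: it is $1$ in a single-index model, and it is the width of the bottleneck when the model starts with a linear layer. A second obstacle then appears. There is a continuum of subspaces to compare, and subspaces far from the central one might come arbitrarily close to being sufficient. We show that this cannot happen when $X$ has a density, and that otherwise it can defeat every estimator.

\textbf{Main Results.}
We give an algorithm that, given $d$, converges almost surely to the central subspace whenever this subspace exists and $X$ has a Lebesgue density (Theorem~\ref{thm:pos}). The density and the conditional law of $Y$ need only be measurable. The algorithm has no bandwidth, penalty or threshold.

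We then determine the limits of this result. Suppose that the central subspace is known to lie in a family $\fam$ of non-zero subspaces. A consistent estimator exists if and only if no member of $\fam$ is properly contained in a member of the closure of $\fam$, and in that case our algorithm is consistent (Theorem~\ref{thm:char}). In particular, $d$ cannot be estimated from the data. This remains so for continuous positive densities and continuous regression functions (Proposition~\ref{prop:cont}). With $d$ known, convergence can be arbitrarily slow (Theorem~\ref{thm:slow}). Finally, no estimator is consistent for all distributions, even with $d$ known (Theorem~\ref{thm:sing}). A single binary coordinate in $X$ is enough to rule it out. Moreover, if balls of radius $r$ have probability $O(h(r))$, then consistent estimation is possible exactly when this bound forces $X$ to have a density.

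\textbf{Related Work.}
Inverse regression methods \citep{li,cook} require the conditional mean of $X$ given its projection to be linear, and need a further condition to find the whole subspace. Methods based on local smoothing \citep{xia,wangxia,yinli,fertl} and semiparametric methods \citep{mazhu} avoid linearity. They assume smooth densities or regression functions, and several of them obtain rates of convergence in return. Under such assumptions the dimension can be selected from the data, for instance by cross-validation \citep{wangxia,yinli}.

The closest positive result is that of \citet{fbj}. They prove that kernel dimension reduction with known $d$ is consistent, under the hypothesis that the residual variance of the regression on a projection depends continuously on the projection. Their sufficient conditions for this hypothesis include continuity of the conditional law of $Y$. We show that a density for $X$ already gives this kind of continuity, together with uniform convergence of a nearest-neighbour statistic. Statistics of this type have been analysed for a fixed set of coordinates by \citet{dglw}, \citet{azadkia} and \citet{huang}. Choosing a projection by a smoothed leave-one-out nearest-neighbour error was proposed by \citet{nca}. The device of using a known count to replace an impossible test by a comparison appears in \citet{ryabko} and \citet{khaleghi}, where the number of distinct distributions is used to cluster and to segment ergodic time series.

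The closest negative results concern testing conditional independence given a fixed variable \citep{shah,boeken,sutherland}. From these works we take the idea of hiding information in fine oscillations, and the use of Baire's theorem; see also \citet{dembo}. The proof of Proposition~\ref{prop:cont}, in particular, adapts an oscillating family of \citet{sutherland}. These results do not address subspaces of equal dimension, which are the subject of Theorems~\ref{thm:slow} and~\ref{thm:sing}. There the estimator has to be misled by infinitely many different subspaces, and none of them may be sufficient in the limit. Our singular example is a random Riesz-type product. Changing some projections of an object while almost preserving the others is a classical technique in geometric measure theory \citep{falconer}.

\textbf{Organization.}
Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} contains the algorithm and the theorems, along with an informal account of the arguments. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:disc} lists some remaining questions.

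\section{Preliminaries}\label{sec:pre}
Let $\G_d$ be the set of $d$-dimensional linear subspaces of $\R^p$, and let $\G:=\G_1\cup\dots\cup\G_p$. We write $\Pi_S$ for the orthogonal projection onto $S$, and measure the distance between subspaces by the operator norm
\[
\Delta(S,T):=\|\Pi_S-\Pi_T\|_{\mathrm{op}}\in[0,1].
\]
The space $(\G,\Delta)$ is compact, and subspaces of different dimensions are at distance $1$. The closed unit ball of $\R^p$ is denoted by $K$, and the standard basis by $e_1,\dots,e_p$. For probability measures, $\|P-Q\|:=\sup_A|P(A)-Q(A)|$ is the total variation distance and $P^n$ is the $n$-fold product. Recall that $\|P^n-Q^n\|\le n\|P-Q\|$.

Let $P$ be the law of $(X,Y)\in\R^p\times[0,1]$. The notions below are unchanged by a Borel injection applied to $Y$, so responses in any standard Borel space are covered. In the lower bounds $Y$ is binary, and we write its values as $\pm1$.

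\begin{defn}[Central subspace]
A subspace $S$ is sufficient for $P$ if $Y$ and $X$ are conditionally independent given $\Pi_SX$. A sufficient subspace that is contained in every sufficient subspace is called central, and is denoted by $S(P)$.
\end{defn}

If $Y$ is a function of $X$, then $S$ is sufficient if and only if $Y$ is almost surely a function of $\Pi_SX$. In general, we measure the quality of a subspace as follows.

\begin{defn}[Loss of a subspace]
For $t\in[0,1]$ let $\eta_t^S:=P(Y\le t\mid\Pi_SX)$, and define
\[
\ell_t(S):=2\,\E\big[\eta_t^S(1-\eta_t^S)\big],\qquad L(S):=\int_0^1\ell_t(S)\,dt .
\]
\end{defn}

Thus $L(S)$ is the mean distance between two responses drawn independently given the same value of $\Pi_SX$. By orthogonality of conditional expectations,
\begin{equation}\label{eq:gap}
L(S)-L(\R^p)=2\int_0^1\E\big(\eta_t^{\R^p}-\eta_t^S\big)^2dt .
\end{equation}
A distribution function is determined by its values on a countable dense set. Hence the minimizers of $L$ are exactly the sufficient subspaces.

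\begin{defn}[Empirical loss]
Given $(X_1,Y_1),\dots,(X_n,Y_n)$ with $n\ge2$ and $S\in\G$, let $N_S(i)$ be the index $j\ne i$ that minimizes $|\Pi_S(X_i-X_j)|$, with ties resolved in favour of the smallest index. Define
\begin{equation}\label{eq:emp}
\hat L_n(S):=\frac1n\sum_{i=1}^n|Y_i-Y_{N_S(i)}| .
\end{equation}
\end{defn}

We use the following classical fact, due to \citet{coverhart} and, in this generality, to \citet{stone}; see \citet[Theorem~5.1]{dgl}.

\begin{prop}\label{prop:nn}
Let $(Z,W)\in\R^d\times\{0,1\}$ have any distribution, and let $\eta:=\Pr(W=1\mid Z)$. The expected error of the nearest-neighbour classifier trained on $n$ independent copies of $(Z,W)$ converges to $2\,\E[\eta(1-\eta)]$.
\end{prop}

\section{Problem Formulation}\label{sec:prob}
The sample consists of $n$ independent observations with an unknown law $P$ whose central subspace exists. An \emph{estimator} is a sequence of Borel maps $\hat S_n$ from samples of size $n$ to subspaces of $\R^p$. It is \emph{weakly consistent} on a class of laws if $\Delta(\hat S_n,S(P))\to0$ in probability for each $P$ in the class. It is \emph{strongly consistent} if the convergence is almost sure. No uniformity in $P$ is required.

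Prior information about the subspace is described by a non-empty family $\fam\subseteq\G$. Let
\[
\PP(\fam):=\{P:\ X\text{ has a Lebesgue density, } S(P)\text{ exists, and }S(P)\in\fam\}.
\]
The case of a known dimension is $\fam=\G_d$. We leave out the zero subspace because it corresponds to independence of $X$ and $Y$. Independence can be checked beforehand by a test that almost surely errs finitely often, whatever the distribution \citep{gretton}.

Our algorithm searches a finite list of candidates.

\begin{defn}[Exhaustive lists]\label{def:list}
Finite non-empty lists $\C_n\subseteq\fam$, which may depend measurably on the sample, are exhaustive if, with probability one, $\min_{T\in\C_n}\Delta(S,T)\to0$ for every $S\in\fam$.
\end{defn}

For example, $\C_n$ may consist of the first $n$ terms of a fixed sequence that is dense in $\fam$. Any further candidates may be added, such as the output of a heuristic search or an exact minimizer of $\hat L_n$ over $\fam$.

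\section{Main Results}\label{sec:main}
\begin{algorithm}[h]
\caption{Nearest-neighbour subspace selection}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} sample $(X_i,Y_i)_{i\le n}$, family $\fam$ (equal to $\G_d$ if the dimension $d$ is given)
\STATE \textbf{1.} Form the list $\C_n\subseteq\fam$ as in Definition~\ref{def:list}.
\STATE \textbf{2.} For each $S\in\C_n$, project the predictors onto $S$ and find the neighbours $N_S(i)$, $i\le n$.
\STATE \textbf{3.} For each $S\in\C_n$, compute $\hat L_n(S)$ by \eqref{eq:emp}.
\STATE \textbf{return:} the first candidate $\hat S_n$ with the smallest value of $\hat L_n$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:pos}
Let $1\le d\le p$. Algorithm~\ref{alg} with $\fam=\G_d$ is strongly consistent on $\PP(\G_d)$. More generally, if $X$ has a density, then with probability one every limit point of $\hat S_n$ minimizes $L$ over $\G_d$, whether or not a central subspace exists.
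\end{thm}

The next theorem describes all the prior information that can take the place of $d$.

\begin{thm}\label{thm:char}
For a non-empty family $\fam\subseteq\G$ the following are equivalent.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} is strongly consistent on $\PP(\fam)$.
\item[(ii)] Some estimator is weakly consistent on $\PP(\fam)$.
\item[(iii)] No member of $\fam$ is a proper subspace of a member of the closure $\overline{\fam}$.
\end{enumerate}
\end{thm}

Condition (iii) fails for $\G_d\cup\G_{d'}$ whenever $d\ne d'$. In this case continuity assumptions do not help.

\begin{prop}\label{prop:cont}
Let $\{0\}\ne S\subsetneq T$. Consider the laws with central subspace $S$ or $T$ for which $Y$ is binary, $X$ is supported on $K$ with a continuous positive density there, and $\E[Y\mid X=x]$ is continuous. On this class there is no weakly consistent estimator of $S(P)$ or of its dimension.
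\end{prop}

The last two theorems concern a known dimension. They show that Theorem~\ref{thm:pos} admits no rate, and that its assumption on $X$ is needed.

\begin{thm}\label{thm:slow}
Let $1\le d<p$ and let $a_n\to0$ be positive. For every estimator that is weakly consistent on $\PP(\G_d)$ there is $P\in\PP(\G_d)$ such that $\limsup_nP^n\big(\Delta(\hat S_n,S(P))>a_n\big)=1$.
\end{thm}

\begin{thm}\label{thm:sing}
Let $1\le d<p$, and consider only laws that have a central subspace of dimension $d$.
\begin{enumerate}
\item[(a)] No estimator is weakly consistent on the class of laws for which the first coordinate of $X$ takes values in $\{0,1\}$ and the other coordinates have a joint density.
\item[(b)] Let $h$ be a positive function on $(0,1)$. Consider the class of laws for which $X\in K$ and
\begin{equation}\label{eq:gauge}
\sup_xP(|X-x|\le r)=O(h(r))\quad\text{as }r\to0 .
\end{equation}
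A weakly consistent estimator on this class exists if and only if $\liminf_{r\to0}h(r)/r^p<\infty$.
\end{enumerate}
\end{thm}

For example, estimation is possible for $h(r)=r^p$ and impossible for $h(r)=r^p\log\log(3/r)$. The counterexamples for Theorems~\ref{thm:char}--\ref{thm:sing} are noiseless binary classification problems.

We describe the arguments informally before giving them in Section~\ref{sec:proofs}. If $X$ has a density, a small rotation of $X$ changes the joint law of $X$ and a binary label only slightly in total variation, however irregular the label is. One observation affects only a bounded number of terms of \eqref{eq:emp}. Together these facts make the functions $S\mapsto\E\hat L_n(S)$ equicontinuous in $n$, which leads to uniform convergence of $\hat L_n$ to the continuous function $L$. We never learn how fast this happens, so we cannot tell whether $L(S)=L(\R^p)$ for a given $S$. We do know that every limit point of $\hat S_n$ is sufficient, and a sufficient subspace of dimension $d$ must be the central one.

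For the lower bounds, start with a law whose central subspace is $S$. Replace it by a similar law whose central subspace is a decoy $T_j$, and choose a sample size at which the estimator reports the decoy. Then move the observations whose labels conflict with $S$ onto very thin stripes that can be recognized from $\Pi_SX$. This makes $S$ sufficient again, and the change is invisible at the chosen sample size. Repeating the procedure misleads the estimator infinitely often. In most cases the mass that is moved is small, and the limit keeps a density with respect to the reference measure. In Theorem~\ref{thm:sing}(b) a constant fraction of the mass is moved at each step, but at scales so far apart that \eqref{eq:gauge} survives.

\textbf{Remark (Computational Complexity).}
Given an orthonormal basis of $S\in\G_d$, a direct evaluation of $\hat L_n(S)$ takes $O(npd+n^2d)$ operations. With $n$ candidates, the algorithm runs in time $O(n^3)$ for fixed $p$. An $\epsilon$-net of $\G_d$ has of order $\epsilon^{-d(p-d)}$ elements, so we make no claim of efficiency in high dimension.

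\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:pos}}
Say that points of $\R^p$ are in \emph{general position} if no affine hyperplane contains more than $p$ of them. Independent points with densities are almost surely in general position. Set $c:=2(3^p+p)+1$. The first lemma is the standard degree bound for nearest-neighbour graphs, stated so that it holds for all projections at once.

\begin{lem}\label{lem:bd}
Suppose that two samples differ in one observation, and that the predictors of each are in general position. Then for every $S\in\G$ their values of $\hat L_n(S)$ differ by at most $c/n$.
\end{lem}
\begin{proof}
Put $z_i:=\Pi_SX_i$ and fix $k$. We bound the number of $i$ with $N_S(i)=k$. Every fibre of $\Pi_S$ lies in a hyperplane, so at most $p$ indices have $z_i=z_k$. If $i\ne i'$ both have neighbour $k$ and $z_i,z_{i'}\ne z_k$, then
\[
|z_i-z_{i'}|\ge\max\{|z_i-z_k|,|z_{i'}-z_k|\}.
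\]
The unit vectors pointing from $z_k$ to $z_i$ and to $z_{i'}$ are therefore at distance at least $1$. By comparison of volumes there are at most $3^p$ such vectors. So $k$ is the neighbour of at most $3^p+p$ indices. Replacing observation $k$ changes only term $k$ of \eqref{eq:emp} and the terms whose neighbour is $k$ before or after the replacement.
\end{proof}

\begin{lem}\label{lem:unif}
If $X$ has a density, then $L$ is continuous on $\G$, and with probability one
\[
\lim_{n\to\infty}\ \sup_{S\in\G}|\hat L_n(S)-L(S)|=0 .
\]
\end{lem}
\begin{proof}
\textbf{1. The expectation.} Fix $d$ and $t$, and put $W:=\I\{Y\le t\}$. Let $\ell_{n,t}(S)$ be the expectation of \eqref{eq:emp} with the $Y_i$ replaced by the $W_i$. For fixed $S$, ties have probability zero. Hence $\ell_{n,t}(S)$ is the expected error of the nearest-neighbour classifier trained on $n-1$ copies of $(\Pi_SX,W)$. By Proposition~\ref{prop:nn}, $\ell_{n,t}(S)\to\ell_t(S)$ for each $S$.

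For an orthogonal matrix $O$, let $S_O$ be the span of its first $d$ rows and let $\nu_O$ be the law of $(OX,W)$. Then $\ell_{n,t}(S_O)$ is the expected empirical loss of $\spn(e_1,\dots,e_d)$ on a sample from $\nu_O$. Couple samples from $\nu_O$ and $\nu_{O'}$, independently across indices, so that each pair of observations differs with probability $\|\nu_O-\nu_{O'}\|$. Pass from one sample to the other one observation at a time. All the intermediate samples are almost surely in general position, so Lemma~\ref{lem:bd} gives
\begin{equation}\label{eq:equi}
|\ell_{n,t}(S_O)-\ell_{n,t}(S_{O'})|\le c\,\|\nu_O-\nu_{O'}\|
=\frac c2\sum_{w=0,1}\int|f_w(O^\top x)-f_w(O'^\top x)|\,dx .
\end{equation}
Here $f_w$ is the density of the measure $P(X\in\cdot\,,W=w)$. The right-hand side does not depend on $n$. It tends to $0$ as $O'\to O$, as one sees by approximating $f_w$ in $L^1$ by continuous functions of compact support.

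The functions $O\mapsto\ell_{n,t}(S_O)$ are thus equicontinuous on a compact space and converge pointwise. So they converge uniformly, and their limit is continuous. The map $O\mapsto S_O$ is a continuous surjection from a compact space onto $\G_d$. It follows that $\ell_{n,t}$ and $\ell_t$ are continuous on $\G_d$, and that $\ell_{n,t}\to\ell_t$ uniformly there. This holds for each $d$.

Since $|y-y'|=\int_0^1|\I\{y\le t\}-\I\{y'\le t\}|\,dt$, we have $\E\hat L_n(S)=\int_0^1\ell_{n,t}(S)\,dt$. By dominated convergence, $L$ is continuous and
\begin{equation}\label{eq:bias}
\sup_{S\in\G}|\E\hat L_n(S)-L(S)|\le\int_0^1\sup_{S\in\G}|\ell_{n,t}(S)-\ell_t(S)|\,dt\to0 .
\end{equation}

\textbf{2. The fluctuations.} Let $U_n:=\sup_{S\in\G}|\hat L_n(S)-\E\hat L_n(S)|$. This is a supremum of a jointly Borel function, so it is measurable for the completed probability. Let $\hat L_n'$ be the empirical loss on an independent sample. By Jensen's inequality, for $\lambda>0$,
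\[
\E e^{\lambda U_n}\le\E\sup_{S\in\G}e^{\lambda|\hat L_n(S)-\hat L'_n(S)|}.
\]
For each $i$, exchange the $i$th observations of the two samples according to a fair coin. This does not change the right-hand side. Condition on the $2n$ observations, whose predictors are in general position, and let $D_S$ be the difference of the two losses as a function of the coins.

Reversing all the coins changes the sign of $D_S$, so $D_S$ has mean zero. By Lemma~\ref{lem:bd}, one coin changes it by at most $2c/n$. The bounded differences inequality \citep{mcdiarmid} gives $\E e^{\pm\lambda D_S}\le e^{\lambda^2c^2/(2n)}$, where the expectation is over the coins.

The function $D_S$ depends on $S$ only through the signs, in $\{-,0,+\}$, of the numbers
\[
(x-x')^\top\Pi_S(x-x')-(x-x'')^\top\Pi_S(x-x''),
\]
where $x,x',x''$ range over the $2n$ predictors. These are at most $8n^3$ linear functions of $\Pi_S\in\R^{p^2}$. An arrangement of $N$ hyperplanes in $\R^q$ has at most $\sum_{k\le q}2^k\binom Nk\le(2N+1)^q$ faces. So there are at most $(16n^3+1)^{p^2}$ distinct functions $D_S$. Summing over them and applying Markov's inequality with $\lambda=n\epsilon/c^2$, we obtain
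\[
\Pr(U_n>\epsilon)\le2(16n^3+1)^{p^2}e^{-n\epsilon^2/(2c^2)} .
\]
By the Borel--Cantelli lemma, $U_n\to0$ almost surely. Together with \eqref{eq:bias}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}, and of (iii)$\Rightarrow$(i) in Theorem~\ref{thm:char}]
Run the algorithm with any family $\fam$. Work on the event of probability one on which the lists are exhaustive and the convergence in Lemma~\ref{lem:unif} holds. For $S\in\fam$ choose $S_n\in\C_n$ with $S_n\to S$. Then
\[
L(\hat S_n)\le L(S_n)+2\sup_{\G}|\hat L_n-L|\to L(S).
\]
By continuity, every limit point $T$ of $\hat S_n$ satisfies $L(T)\le\inf_{\fam}L$, and it lies in $\overline{\fam}$. This gives the second claim of Theorem~\ref{thm:pos}.

If $P\in\PP(\fam)$, then $\inf_\fam L=L(\R^p)$. By \eqref{eq:gap}, $T$ is sufficient, so $T\supseteq S(P)$. Under (iii) this forces $T=S(P)$, and compactness of $\G$ gives $\hat S_n\to S(P)$. The family $\G_d$ is closed and satisfies (iii).
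\end{proof}

\subsection{Proofs of Theorems~\ref{thm:char}, \ref{thm:slow} and~\ref{thm:sing}(a)}
We begin with a version of Lemma~4.2 of \citet{sutherland}.

\begin{lem}\label{lem:tensor}
Let $P_M$ and $Q$ be probability measures with $P_M(A)\to Q(A)$ for every Borel set $A$. Suppose that $P_M\le\Lambda$ for all large $M$, where $\Lambda$ is a finite measure. Then $P_M^n(H)\to Q^n(H)$ for every $n$ and every Borel set $H$.
\end{lem}
\begin{proof}
The claim holds for finite disjoint unions of rectangles. These approximate $H$ in $\Lambda^n$-measure, and both $P_M^n$ and $Q^n$ are bounded by $\Lambda^n$.
\end{proof}

We treat two reference measures $m$ together. The first is Lebesgue measure on $\R^p$. The second is the sum of the $(p-1)$-dimensional Lebesgue measures on the hyperplanes $\{x_1=0\}$ and $\{x_1=1\}$. In the first case every $T\in\G$ is called \emph{regular}. In the second case $T$ is regular if $e_1\notin T$, which means that $\Pi_T$ maps each of the two hyperplanes onto $T$. For a Borel set $E\subseteq T$, write $|E|$ for its Lebesgue measure in $T$. If $T$ is regular, then $|E|=0$ if and only if $m(\Pi_T^{-1}E)=0$.

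For regular $T$, let $\NN_T$ be the space of pairs $(f,E)$, where $f$ is a probability density with respect to $m$ and $E\subseteq T$ has $|E|<\infty$. Pairs that agree up to null sets are identified. This space is complete for the metric $\|f-f'\|_{L^1(m)}+|E\triangle E'|$. To a pair we associate the law $P_{f,E}$ under which $X$ has density $f$ and $Y=\phi_E(X)$, where
\[
\phi_E(x):=2\,\I\{\Pi_Tx\in E\}-1 .
\]
Since $\Pi_TX$ has a density on $T$, the map $(f,E)\mapsto P_{f,E}$ is continuous in total variation. Call a pair \emph{proper} if $f>0$ $m$-almost everywhere and $|E|>0$.

\begin{lem}\label{lem:proper}
The proper pairs form a countable intersection of dense open subsets of $\NN_T$. If $(f,E)$ is proper, then $P_{f,E}$ has central subspace $T$.
\end{lem}
\begin{proof}
Let $m_0$ be a probability measure equivalent to $m$. The set of pairs with $m_0(f=0)<1/k$ is open, because convergence in $L^1(m)$ implies convergence in $m_0$-probability. It is dense, because $f$ can be mixed with the density of $m_0$. The set of pairs with $|E|>0$ is also open and dense. This proves the first claim.

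Clearly $T$ is sufficient. Let $S'$ be sufficient and let $v\perp S'$. Then $\phi_E$ agrees $m$-almost everywhere with a function that is constant along $v$. If $m$ is Lebesgue measure, or if $v_1=0$, translation by $v$ preserves $m$. In these cases $\phi_E(x+v)=\phi_E(x)$ for $m$-almost every $x$. Otherwise rescale $v$ so that $v_1=1$. Translation by $v$ then maps the first hyperplane onto the second, so the same identity holds for almost every $x$ in the first hyperplane.

In all cases $E$ is invariant, up to a null set, under translation by $\Pi_Tv$. A set of finite positive measure has no non-zero period. Hence $\Pi_Tv=0$ for all $v\perp S'$, that is, $T\subseteq S'$.
\end{proof}

Call a proper pair \emph{simple} if $E$ is a finite union of cubes. Simple pairs are dense. Let $S,T_1,T_2,\dots$ be regular. We say that $(T_j)$ \emph{imitates} $S$ if, for every simple $(f,E)\in\NN_S$ and every $\epsilon>0$, for all large $j$ there is $E_j\subseteq T_j$ with $|E_j|<\infty$ and
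\begin{equation}\label{eq:imit}
\int f\,\I\{\phi_E\ne\phi_{E_j}\}\,dm<\epsilon .
\end{equation}

\begin{lem}\label{lem:decoy}
Suppose that $(T_j)$ imitates $S$. Let $\hat S_n$ be weakly consistent on the laws of all proper pairs of all the spaces $\NN_{T_j}$. Fix numbers $\delta_j>0$ and integers $N_j$. Then there is a proper pair in $\NN_S$ whose law $P$ has the following property: for infinitely many $j$ there is $n\ge N_j$ with
\begin{equation}\label{eq:fooled}
P^n\big(\Delta(\hat S_n,T_j)<\delta_j\big)>1-1/j .
\end{equation}
\end{lem}
\begin{proof}
Let $\mathcal U_J$ be the set of pairs in $\NN_S$ whose law satisfies \eqref{eq:fooled} for some $j\ge J$ and some $n\ge N_j$. This set is open. By Baire's theorem and Lemma~\ref{lem:proper}, it is enough to show that it is dense. Fix a simple pair $(f,E)$ and $0<\epsilon<P_{f,E}(Y=1)$.

\textbf{1. The decoy.} Choose $j\ge J$ and $E_j$ satisfying \eqref{eq:imit}. The restriction on $\epsilon$ implies $|E_j|>0$, so $Q:=P_{f,E_j}$ has central subspace $T_j$. By consistency there is $n\ge N_j$ such that the event $H:=\{\Delta(\hat S_n,T_j)<\delta_j\}$ has $Q^n(H)>1-1/j$.

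Put $D:=\{\phi_E\ne\phi_{E_j}\}$. Let $B$ be a ball in $S$, let $C:=\Pi_S^{-1}B$, and let $a\in(0,1)$. Define a law $Q'$ as follows. The predictor has density $f$, and the label $\phi_E(X)$ is reversed with probability $1$ on $C\cap D$, with probability $a$ on $C\setminus D$, and with probability $0$ outside $C$. Then $\|Q'-Q\|\le Q(X\notin C)+a$. Choose $B$ large and then $a$ small, so that
\[
(Q')^n(H)>1-1/j\qquad\text{and}\qquad a|B|<\epsilon .
\]

\textbf{2. The stripes.} Fix a unit vector $u\in S$. Let $\chi_M(x)$ be the indicator that the fractional part of $M\ip ux$ is less than $a$. It depends on $x$ only through $\Pi_Sx$. For $F\in L^1(m)$, the image of $F\,dm$ under $x\mapsto\ip ux$ is absolutely continuous, because $S$ is regular. By the Riemann--Lebesgue lemma for periodic functions,
\begin{equation}\label{eq:RL}
\int F\chi_M\,dm\to a\int F\,dm\qquad(M\to\infty).
\end{equation}
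Define
\[
E_M:=E\,\triangle\,\{t\in B:\chi_M(t)=1\},\qquad
f_M:=\frac f{Z_M}\Big(\I_{(C\cap D)^c}+\frac{\chi_M}a\,\I_{C\cap D}\Big),
\]
where $Z_M$ is the normalizing constant. By \eqref{eq:RL} and \eqref{eq:imit}, $Z_M\to1$ and $\limsup_M\|f_M-f\|_{L^1(m)}<2\epsilon$. Also $|E_M\triangle E|\to a|B|<\epsilon$. So for large $M$ the pair $(f_M,E_M)\in\NN_S$ lies within $3\epsilon$ of $(f,E)$.

The joint density of $P_{f_M,E_M}$ is $f(x)/Z_M$ times the following factor.
\[
\begin{array}{l|ccc}
 & x\in C\cap D & x\in C\setminus D & x\notin C\\ \hline
y=\phi_E(x) & 0 & 1-\chi_M(x) & 1\\
y=-\phi_E(x) & \chi_M(x)/a & \chi_M(x) & 0
\end{array}
\]
Replacing $\chi_M$ by $a$ and $Z_M$ by $1$ gives the density of $Q'$. By \eqref{eq:RL}, $P_{f_M,E_M}$ converges to $Q'$ on every Borel set. For large $M$ the joint densities are at most $2f/a$, so Lemma~\ref{lem:tensor} gives $P_{f_M,E_M}^n(H)\to(Q')^n(H)$. Hence $(f_M,E_M)\in\mathcal U_J$ for large $M$.
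\end{proof}

\begin{lem}\label{lem:imit}
Let $m$ be Lebesgue measure. If $T_j\to T$ and $T\supseteq S\ne\{0\}$, then $(T_j)$ imitates $S$.
\end{lem}
\begin{proof}
Given a simple pair $(f,E)$ and $\epsilon>0$, choose $R$ with $\int_{|x|>R}f<\epsilon/2$. Set
\[
E_j:=\{t\in T_j:\ |t|\le R,\ \Pi_St\in E\}.
\]
For every $x$ we have $\Pi_S\Pi_{T_j}x\to\Pi_Sx$. So if $|x|\le R$ and $\Pi_Sx$ is not on the boundary of $E$, then $\phi_{E_j}(x)=\phi_E(x)$ for large $j$. The boundary of $E$ is a null set, and \eqref{eq:imit} follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
We have proved (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is trivial. Suppose that (ii) holds and (iii) fails. Take $S\in\fam$ and $T_j\in\fam$ with $T_j\to T\supsetneq S$. For large $j$ the dimensions of $T_j$ and $S$ differ, so $\Delta(T_j,S)=1$. Apply Lemmas~\ref{lem:imit} and~\ref{lem:decoy} with $\delta_j=1/j$ and $N_j=j$. We obtain $P\in\PP(\fam)$ with $S(P)=S$ under which $\Delta(\hat S_n,S)\to1$ in probability along a subsequence. This contradicts (ii).
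\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Fix $S\in\G_d$. Since $1\le d<p$, there are $T_j\in\G_d\setminus\{S\}$ with $T_j\to S$. Set $\delta_j:=\Delta(T_j,S)/2$, and choose $N_j\ge j$ such that $a_n<\delta_j$ for all $n\ge N_j$. Apply Lemmas~\ref{lem:imit} and~\ref{lem:decoy}. On the event in \eqref{eq:fooled} we have $\Delta(\hat S_n,S)>\delta_j>a_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sing}(a)]
Use the second reference measure and the regular subspaces
\[
S:=\spn(e_2,\dots,e_{d+1}),\qquad T_j:=\spn(e_2+je_1,e_3,\dots,e_{d+1}).
\]
Identify both with $\R^d$ by linear maps, so that $\Pi_Sx$ has coordinates $(x_2,\dots,x_{d+1})$ and $\Pi_{T_j}x$ has coordinates $(x_2+jx_1,x_3,\dots,x_{d+1})$. Let $(f,E)\in\NN_S$ be simple, with $E$ inside the centred ball of radius $R$. Set $E_j:=E\cup(E+(j,0,\dots,0))$. If $x_1\in\{0,1\}$ and $|x_2|<j-R$, then $\phi_{E_j}(x)=\phi_E(x)$. Hence $(T_j)$ imitates $S$.

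On the other hand, $\Delta(T_j,S)\ge j/\sqrt{1+j^2}\to1$. Given a weakly consistent estimator, Lemma~\ref{lem:decoy} with $\delta_j=1/j$ and $N_j=j$ therefore produces a law in the class on which it is not consistent.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cont}}
A consistent estimator of the dimension, followed by Algorithm~\ref{alg}, would estimate the subspace consistently. So it is enough to rule out a weakly consistent $\hat S_n$. Suppose that one exists.

For $V\in\G$, call a continuous function $\theta$ on $K\cap V$ \emph{peaked} if $\theta(0)>\max_{|t|=\rho}\theta(t)$ for some $\rho\in(0,1)$. This condition is open in the supremum norm. Any continuous function becomes peaked when we add $b\,g_\rho$, where $g_\rho(t):=\max\{0,1-|t|/\rho\}$, $b>0$ is arbitrary and $\rho$ is small enough. So the condition is also dense.

Suppose that $X$ has a positive density on $K$ and $\E[Y\mid X]=\theta(\Pi_VX)$ with $\theta$ peaked. Then $V$ is the central subspace. Indeed, if $v$ is orthogonal to a sufficient subspace, then $\theta\circ\Pi_V$ is constant along $v$ in the interior of $K$, first almost everywhere and then everywhere by continuity. So $\theta$ is locally constant, and hence constant, on the open diameter of $K\cap V$ in the direction $\Pi_Vv$. For a peaked function this forces $\Pi_Vv=0$.

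Consider the pairs $(f,\eta)$, where $f$ is a continuous positive density on $K$ and $\eta:K\cap S\to(-1,1)$ is continuous. With the supremum norm they form an open subset of a complete metric space. Give each pair the law $P$ with joint density $f(x)(1+y\eta(\Pi_Sx))/2$. Let $\mathcal U_J$ be the open set of pairs for which
\[
P^n\big(\Delta(\hat S_n,T)<1/2\big)>1/2\quad\text{for some }n\ge J.
\]

To see that $\mathcal U_J$ is dense, fix $(f,\eta)$, a unit vector $u\in S$ and $0<\epsilon<1-\max|\eta|$. Choose $\rho$ so that $\theta(t):=\eta(\Pi_St)+\epsilon^2g_\rho(t)/2$ is peaked on $K\cap T$. The law $Q$ with density $f(x)(1+y\theta(\Pi_Tx))/2$ has central subspace $T$, so it satisfies the last display for some $n\ge J$. Put
\[
f_M(x):=Z_M^{-1}f(x)\big(1+\epsilon g_\rho(\Pi_Tx)\cos(M\ip ux)\big),\qquad
\eta_M(t):=\eta(t)+\epsilon\cos(M\ip ut),
\]
where $Z_M$ normalizes $f_M$. Multiply out the joint density and use $\cos^2s=(1+\cos2s)/2$. By the Riemann--Lebesgue lemma, $Z_M\to1$ and the law of $(f_M,\eta_M)$ converges to $Q$ on every Borel set. The densities are uniformly bounded, so Lemma~\ref{lem:tensor} shows that $(f_M,\eta_M)\in\mathcal U_J$ for large $M$. This pair lies within $O(\epsilon)$ of $(f,\eta)$.

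By Baire's theorem, some pair with $\eta$ peaked belongs to every $\mathcal U_J$. Its central subspace is $S$, and $\Delta(S,T)=1$. This contradicts consistency.\qed

\subsection{Proof of Theorem~\ref{thm:sing}(b)}
Suppose first that $h(r_k)/r_k^p$ is bounded along some sequence $r_k\to0$. Convolve the law of $X$ with the uniform law on the ball of radius $r_k$. By \eqref{eq:gauge}, these convolutions have uniformly bounded densities. They converge weakly to the law of $X$, which therefore has a density, and Theorem~\ref{thm:pos} applies.

From now on suppose that $h(r)/r^p\to\infty$, and that $\hat S_n$ is weakly consistent on the class. The law that we construct is a weak limit, and weak convergence alone says nothing about a measurable estimator. For this reason the stripes will be random.

A \emph{stripe function of order $M$} is a function $\sigma:\R\to\{\pm1\}$ that, for each integer $k$, equals a sign $\xi_k$ on the left half of $[k/M,(k+1)/M)$ and $-\xi_k$ on the right half. Stripes disappear when they are projected along a direction that crosses them.

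\begin{lem}\label{lem:avg}
Let $F\in L^1(\R^p)$, let $u$ be a unit vector and let $\delta>0$. As $M\to\infty$,
\[
\int_{v^\perp}\Big|\int_\R F(z+sv)\,\sigma(\ip u{z+sv})\,ds\Big|\,dz\to0,
\]
uniformly over stripe functions $\sigma$ of order $M$ and unit vectors $v$ with $|\ip uv|\ge\delta$.
\end{lem}
\begin{proof}
The expression is a seminorm in $F$ that is at most $\|F\|_1$. So we may assume that $F$ is smooth with compact support. The function $\sigma$ has a primitive bounded by $1/(2M)$. Integration by parts in $s$ bounds the expression by $\|\nabla F\|_1/(2M\delta)$.
\end{proof}

\textbf{1. The directions.} Fix $S\in\G_d$ and an orthonormal basis $b_1,\dots,b_d$ of $S$. Fix also an orthonormal basis $b'_1,\dots,b'_p$ of $\R^p$ with $b'_1\perp S$. For even $j$, let $u_j$ be the unit vector in the direction $\sum_ij^{1-i}b_i$, and let $T_j:=S$. For odd $j$, let $u_j$ be the unit vector in the direction $\sum_ij^{1-i}b'_i$, and let $T_j$ be any member of $\G_d$ that contains $u_j$. Along odd $j$ we have $u_j\to b_1'$, so $\Delta(T_j,S)\to1$. By looking at the first non-zero coordinate of a vector $v$ in each basis, we see that
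\begin{equation}\label{eq:cross}
\Pi_Sv\ne0\quad\Longrightarrow\quad|\ip v{u_j}|\ge j^{-p}\ \text{ for all large }j .
\end{equation}
Let $g_j(x):=1$ if $|\Pi_{T_j}x|\le1/2$, and $g_j(x):=-1$ otherwise. Choose radii $\rho_j$ that decrease strictly to $0$, such that
\begin{equation}\label{eq:radii}
(4^j2^p+1)\,r^p\le h(r)\quad\text{for all }r\le\rho_j .
\end{equation}

\textbf{2. The construction.} Give $K\times\{\pm1\}$ the metric $|x-x'|+|y-y'|$, of diameter $4$. Let $W_1$ be the corresponding Wasserstein distance, which is complete and metrizes weak convergence. For a unit vector $v$ and a law $Q$, let $\pi_vQ$ be the law of $(\Pi_{v^\perp}X,Y)$ under $Q$.

Let $P_0$ be uniform on $K\times\{\pm1\}$, and set $\epsilon_0=n_0=1$. We define deterministic numbers $\epsilon_j,M_j,n_j$ and random laws $P_j$ by induction. The law $P_j$ will depend on finitely many random signs, which generate a $\sigma$-algebra $\F_j$. Below, $\E$ denotes expectation over the signs.

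At step $j$, choose $\epsilon_j>0$ with
\begin{equation}\label{eq:eps}
\epsilon_j\le\epsilon_{j-1}/8,\qquad n_{j-1}\epsilon_j\le2^{-j},\qquad6\epsilon_j\le\rho_j^{p+1}.
\end{equation}
Let $Q_j:=(1-\epsilon_j)P_{j-1}+\epsilon_jP_0$, and let $q_j$ be its density. Let $\sigma_j$ be a stripe function of order $M_j\ge2$ with fresh independent fair signs. Only finitely many of these signs matter on $[-1,1]$. Put
\[
\phi_j(x):=\sigma_j(\ip{u_j}x)\,g_j(x),
\]
which is a function of $\Pi_{T_j}x$. Let $P_j$ have density $Z_j^{-1}q_j(x,y)(1+y\phi_j(x))$, where $Z_j$ is the normalizing constant. We take $M_j$ so large that the following hold for all values of the signs:
\begin{enumerate}
\item[(A)] $Z_j\ge1/2$ and $W_1(P_j,Q_j)\le\epsilon_j$;
\item[(B)] $\|\pi_vP_j-\pi_vQ_j\|\le\epsilon_j/8$ for all unit vectors $v$ with $|\ip v{u_j}|\ge j^{-p}$;
\item[(C)] $\|\E[P_j^n\mid\F_{j-1}]-Q_j^n\|\le2^{-j}$ for all $n\le n_{j-1}$.
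\end{enumerate}

To see that this is possible, recall that $Q_j$ has finitely many possible values. Apply Lemma~\ref{lem:avg} with $v=u_j$ and $F=G(\cdot,y)q_j(\cdot,y)g_j$, where $G$ is continuous. It shows that $Z_j\to1$ and $P_j\to Q_j$ weakly as $M_j\to\infty$, uniformly in the signs. This gives (A). The same lemma with $F=q_j(\cdot,y)g_j$ and general $v$ gives (B).

For (C), suppose that the integers $\lfloor M_j\ip{u_j}{x_k}\rfloor$, $k\le n$, are distinct. Then the signs $\phi_j(x_k)$ are independent and fair, so $\prod_k(1+y_k\phi_j(x_k))$ has mean $1$. On such samples the density of $\E[P_j^n\mid\F_{j-1}]$ is at least $(\max Z_j)^{-n}$ times that of $Q_j^n$, where the maximum is over the signs. These samples have $Q_j^n$-probability tending to $1$, and $\max Z_j\to1$. This gives (C).

We claim that $P_j$ has central subspace $T_j$. Under $P_j$ we have $Y=\phi_j(X)$, so $T_j$ is sufficient, and $X$ has a positive density on $K$. Let $v$ be orthogonal to a sufficient subspace. Then for each $s$ we have $\phi_j(x+sv)=\phi_j(x)$ for almost all $x$ with $x,x+sv\in K$. On $\{|x|<1/2\}$ we have $g_j=1$, and there $\phi_j$ changes sign across the hyperplane $\ip{u_j}x=1/(2M_j)$. This forces $\ip{u_j}v=0$, so $g_j$ has the same invariance as $\phi_j$. If $w:=\Pi_{T_j}v$ were non-zero, the direction $v$ would cross the surface $|\Pi_{T_j}x|=1/2$ transversally at $w/(2|w|)$, where $g_j$ changes sign. So $w=0$, which proves the claim.

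By (A) and induction, $P_j\le4^jP_0$. Hence
\begin{equation}\label{eq:ball}
P_j(|X-x|\le r)\le4^jr^p\quad\text{for all }x,r,
\end{equation}
and $P_j$ belongs to the class. Since $P_j$ has finitely many possible values, we can choose $n_j>n_{j-1}$ such that, for all of them,
\begin{equation}\label{eq:nj}
P_j^{n_j}\big(\Delta(\hat S_{n_j},T_j)>1/j\big)\le2^{-j}.
\end{equation}
This completes step $j$.

\textbf{3. The limit satisfies \eqref{eq:gauge}.} By (A), $W_1(P_j,P_{j-1})\le5\epsilon_j$. So for all values of the signs, $P_j$ converges weakly to a law $P$, and by \eqref{eq:eps},
\[
W_1(P,P_j)\le6\epsilon_{j+1}\le\rho_{j+1}^{p+1}.
\]
Let $\rho_{j+1}<r\le\rho_j$. Take a $(1/r)$-Lipschitz function with values in $[0,1]$ that equals $1$ within distance $r$ of $x$ and vanishes beyond distance $2r$. Integrating it and using \eqref{eq:ball} and \eqref{eq:radii}, we get
\[
P(|X-x|\le r)\le4^j(2r)^p+\rho_{j+1}^{p+1}/r\le h(r).
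\]

\textbf{4. The choice of signs.} Let $n\le n_j$ and $i>j$. By (C) and \eqref{eq:eps},
\[
\|\E[P_i^n\mid\F_{i-1}]-P_{i-1}^n\|\le2^{-i}+n\epsilon_i\le2^{1-i}.
\]
Summing these bounds gives $\|\E[P_i^n\mid\F_j]-P_j^n\|\le2^{1-j}$. As $i\to\infty$, the measures $\E[P_i^n\mid\F_j]$ converge weakly to $\E[P^n\mid\F_j]$. Total variation is lower semicontinuous under weak convergence, so
\[
\|\E[P^n\mid\F_j]-P_j^n\|\le2^{1-j}\qquad(n\le n_j).
\]
Use this with $n=1$ and with $n=n_j$. Since $P_j(Y\ne\phi_j(X))=0$, and by \eqref{eq:nj},
\[
\E\sum_{j\ge1}\Big[P(Y\ne\phi_j(X))+P^{n_j}\big(\Delta(\hat S_{n_j},T_j)>1/j\big)\Big]\le\sum_{j\ge1}5\cdot2^{-j}<\infty .
\]
Fix signs for which the sum is finite. Then, under $P$,
\begin{equation}\label{eq:fail}
\Delta(\hat S_{n_j},S)\to1\ \text{ in probability along odd }j .
\end{equation}
Moreover, by the Borel--Cantelli lemma, $P$-almost surely $Y=\phi_j(X)$ for all large $j$. For even $j$, $\phi_j(X)$ is a function of $\Pi_SX$. So $Y$ is a function of $\Pi_SX$, and $S$ is sufficient for $P$.

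\textbf{5. The subspace $S$ is central.} Suppose that $S'$ is sufficient for $P$ and does not contain $S$. Choose a unit vector $v\perp S'$ with $\Pi_Sv\ne0$. Since $Y$ is a function of $X$, there is a Borel function $\psi$ with $P(Y\ne\psi(\Pi_{v^\perp}X))=0$.

By \eqref{eq:cross} there is $j$ such that (B) applies to $v$ at all steps $i\ge j$. We also have $\|Q_{i+1}-P_i\|\le\epsilon_{i+1}$. By lower semicontinuity and \eqref{eq:eps},
\[
\|\pi_vP-\pi_vQ_j\|\le\sum_{i\ge j}\Big(\frac{\epsilon_i}8+\epsilon_{i+1}\Big)\le\frac14\sum_{i\ge j}\epsilon_i\le\frac27\,\epsilon_j .
\]
But $Q_j\ge\epsilon_jP_0$, and under $P_0$ the label is a fair coin independent of $X$. So $Q_j(Y\ne\psi(\Pi_{v^\perp}X))\ge\epsilon_j/2$, which contradicts the last display.

Thus $S(P)=S$. By part~3, $P$ belongs to the class, and \eqref{eq:fail} contradicts the consistency of $\hat S_n$.\qed

\section{Discussion}\label{sec:disc}
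Consistent recovery of the central subspace requires no regularity of the regression. A density for the predictor and the value of the dimension are enough, and neither can be dropped. The smoothness and linearity conditions in the literature therefore serve other purposes, such as obtaining rates or selecting the dimension. Theorem~\ref{thm:slow} and Proposition~\ref{prop:cont} show that these purposes do require additional assumptions.

The results also separate learning features from learning to predict. In the examples of Theorem~\ref{thm:sing} the error of the nearest-neighbour classifier tends to zero, and the central subspace exists and has a known dimension. Still, no procedure finds it for all of them.

Several questions remain. Theorem~\ref{thm:sing}(b) is exact for classes defined by the masses of balls. We do not have a criterion for the laws dominated by an arbitrary reference measure, such as the surface measure of a submanifold. All our lower bounds change the law of $X$ at fine scales, so they do not apply when that law is known. Finally, the observations have been independent throughout, and it would be useful to know how much dependence Theorem~\ref{thm:pos} tolerates.

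\end{document}
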